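# Leverage Shapes Weak-to-Strong Generalization: A Sharp Theory Without Decomposability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Weak-to-Strong Generalization (W2SG), a strong model is finetuned on the labels of a weaker one. Xue, Li and Mirzasoleiman (2025) computed the resulting prediction gap up to $o(1)$, for representations that split into a well-concentrated part and a nearly isotropic remainder. Other precise analyses assume Gaussian features or concentration of quadratic forms. We remove both kinds of assumption. We compute the gap for an arbitrary joint law of the label and the two representations, in any dimension, under two one-sided spectral conditions and a Lindeberg condition on one-dimensional marginals. The spectral conditions are automatic for a fixed ridge and bounded covariance, and they allow interpolation. With bounded kurtosis, the approximation error is $O(n^{-1/2})$ relative to the weak model's error, and no deterministic formula has a better rate. The effective ridge turns out to depend on the input, so the strong model reweights its supervisor's mistakes. As a result, W2SG can succeed on one task and fail on another with the same second moments.

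## 1. Introduction

A strong pretrained model can outperform the weak model whose labels it was finetuned on (Burns et al., 2023). To explain this, Xue et al. (2025) model finetuning as ridge regression on fixed representations. They study $\mathrm{PredGap}$, the mean squared difference between the weakly supervised strong model and the same model trained on true labels. Their main theorem is
$$\mathrm{PredGap}=\big|P_s(I-P_w)\hat{\boldsymbol y}/\sqrt{\hat n}\big|^2\pm o(1),\tag{1}$$
where $P_w,P_s$ are regularized projections built from the two models' principal kernels.

Equation (1) requires *decomposability*: the empirical covariance must converge on a principal subspace, and the rest of the representation must act as a scalar ridge. This excludes an effective dimension comparable to the sample size, and with it all overfitting that is not benign. Random matrix analyses of W2SG reach that regime by assuming that quadratic forms in the features concentrate. All inputs then have nearly the same leverage, which already fails for a mixture of easy and hard inputs.

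We give a formula that needs neither assumption. Its key ingredient is an effective ridge $\lambda(x)$ that varies with the input.

- **Main result.** Theorem 3.4 gives non-asymptotic formulas for $\mathrm{PredGap}$ and for the test errors of the weak and the weakly supervised models. It needs no principal subspace, independence of coordinates, or model for the labels.
- **The decomposable case.** Decomposable representations satisfy our conditions, and only our leading term survives for them (Theorem 3.6).
- **Reweighting.** We exhibit tasks with equal second moments and opposite W2SG outcomes (Section 4).
- **Optimality.** The dependence of our error on the Lindeberg parameter is optimal over its whole range (Section 5).

## 2. Related Work

**Theory of W2SG.** Charikar et al. (2024) relate the gain to the misfit between the two models, and Wu and Sahai (2025) study benign overfitting. Precise formulas for Gaussian designs appear in Ildiz et al. (2025), Dong et al. (2025), Moniri and Hassani (2025), and Zeinalpour and Najafi (2026). Oliveira and Paquette (2026) obtain sharp random-feature asymptotics under a Gaussian universality assumption.

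The closest quantitative result is the dimension-free deterministic equivalent of Wu et al. (2026) for two-stage random-feature ridge regression. It assumes a Hanson–Wright inequality for the features, and the authors leave its relaxation in W2SG open. Its error has logarithmic factors and scales with the squared norm of the target. We use only truncated fourth moments of linear forms, lose no logarithms, and bound the error in $\mathrm{PredGap}$ relative to the weak model's error. Their result is stronger in two other respects: it has smaller failure probabilities, and it averages over the random features, which we hold fixed. We follow them in conditioning on the teacher first.

**Deterministic equivalents.** The dimension-free one-stage theory rests on concentration of quadratic forms (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024), as does the recent local law of Ma and Misiakiewicz (2026). Sample-dependent effective parameters are known for elliptical designs (El Karoui, 2018) and Gaussian mixtures (Benaych-Georges and Couillet, 2016).

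Our fixed-point equation (2) is not new. Apart from a floor, it has the form of Girko's (2001) canonical equations. Malzahn and Opper (2002) obtained input-dependent equations of this kind by the replica method. Niu et al. (2025) prove that it describes the mean of a subsampled inverse when the sample size exceeds the effective dimension by a logarithmic factor. Our contribution is a proof of the risk formulas, through both stages and at the optimal rate, without that gap or a distributional model. The proof builds on the leave-one-out method of Silverstein and Bai (1995).

## 3. W2SG from a Leverage Perspective

We fix the model, introduce our conditions, and then state the main result.

### 3.1 Preliminaries

**Notations.** We write $z=(x,y)\sim\mathcal D$. The $L^2(\mathcal D)$ norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. The label and all representations are square integrable. Dimensions are finite and never enter the bounds.

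**Data.** The weak and strong models use independent i.i.d. samples $\tilde{\mathcal D}$ and $\hat{\mathcal D}$ of sizes $\tilde n$ and $\hat n$. Put $n=\min(\tilde n,\hat n)$.

**Models.** Given a representation $h(x)$, a sample of size $N$, a ridge $\beta\ge0$ and a labeling $g\in L^2$, let $\mathsf Rg=h^\top w$, where $w$ minimizes
$$\frac1N\sum_i\big(h(x_i)^\top w-g(z_i)\big)^2+\beta|w|^2 .$$
For $\beta=0$ we take the minimizer of least norm. Subscripts $w$ and $s$ refer to $(h_w,\tilde{\mathcal D},\beta_w)$ and $(h_s,\hat{\mathcal D},\beta_s)$. The weak model, the W2S model and the strong ceiling are
$$f_w=\mathsf R_wy,\qquad f_{\rm w2s}=\mathsf R_sf_w,\qquad f_{\rm sc}=\mathsf R_sy .$$

**Evaluation.** As in Xue et al. (2025),
$$\mathrm{PredGap}=\|f_{\rm w2s}-f_{\rm sc}\|^2,\qquad \mathrm{Err}_w=\|f_w-y\|^2,\qquad \mathrm{Err}_{\rm w2s}=\|f_{\rm w2s}-y\|^2 .$$

### 3.2 Setting: well-posed representations

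Let $\Sigma=\mathbb E[hh^\top]$ and $h_i=h(x_i)$.

**Definition 3.1 ($(\mu,\kappa,\eta)$-well-posedness).** Let $\mu>0$, $\mu\ge\beta$, $\kappa\ge2$ and $k=\lfloor N/\kappa\rfloor$. The model $(h,N,\beta)$ is *$(\mu,\kappa,\eta)$-well-posed* if $N+k$ i.i.d. inputs satisfy the following with probability at least $1-\eta$.

(a) **Kernel floor.** $\frac1N[h_i^\top h_j]_{i,j\le N+k}+\beta I\succeq\mu I$.

(b) **Coverage.** $\Sigma+\mu I\preceq\kappa\big(\frac1N\sum_{i\le N-k}h_ih_i^\top+\mu I\big)$.

Neither condition asks a random matrix to converge, and both persist when $\kappa$ increases. Condition (a) is vacuous for $\mu=\beta$. We measure tails by
$$\tau_n(g)=\mathbb E\big[g^2\min(1,g^2/n)\big],\qquad \tau_n(h)=\sup\{\tau_n(v^\top h):v^\top(\Sigma+\mu I)v\le1\}.$$
For $\|g\|=O(1)$, the statement $\tau_n(g)\to0$ is Lindeberg's condition. It holds if $g^2$ is uniformly integrable, and also if $\mathbb Eg^4=o(n)$.

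**Example 3.2 (Any distribution; fixed ridge).** If $\beta>0$, every representation is $(\beta,\kappa,0)$-well-posed with $\kappa=\max(2,1+\|\Sigma\|_{\rm op}/\beta)$.

**Example 3.3 (Bounded kurtosis; vanishing ridge).** Suppose $\beta>0$ and $\mathbb E(v^\top h)^4\le L(v^\top\Sigma v)^2$ for all $v$. If $\operatorname{Tr}\Sigma(\Sigma+D\beta I)^{-1}\le N/(2048L)$ for some $D\ge1$, the model is $(\beta,4D,e^{-N/(64L^2)})$-well-posed. For eigenvalues $j^{-\alpha}$ with $\alpha>1$, a constant $D$ covers all $\beta\ge N^{-\alpha}$.

Section 4 gives an interpolating example.

### 3.3 An input-dependent ridge shapes PredGap

**Intuition.** If an input has a large component that the other samples do not explain, its label can be absorbed by that component. The label then has little effect on the shared directions. Finetuning should therefore behave like a *weighted* population regression that discounts such inputs. The absorbed residuals return at test time as variance.

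**Formalization.** For each model, let $\Phi\succ0$ be the unique solution (Lemma A.1) of
$$\Phi=\Big(I+\mathbb E\frac{hh^\top}{\lambda}\Big)^{-1},\qquad \lambda(x)=\max\Big\{\mu,\ \beta+\frac{h(x)^\top\Phi h(x)}N\Big\}.\tag{2}$$
The maximum can be dropped when $\mu=\beta$. Define a kernel and two operators by
$$p(z,z')=\frac{h(x)^\top\Phi h(x')}{\lambda(x')},\qquad \mathcal Pg=\mathbb E_{z'}[p(\cdot,z')g(z')],\qquad \mathcal Sg=\frac1N\mathbb E_{z'}[p(\cdot,z')^2g(z')].$$
Thus $\mathcal Pg=h^\top w$, where $w$ minimizes $\mathbb E[(h^\top w-g)^2/\lambda]+|w|^2$. With $\mathcal S^*$ the adjoint of $\mathcal S$, the *overfitting weight* is
$$a=\sum_{j\ge1}(\mathcal S^*)^j1\ \ge0 .$$
These objects depend only on the law of the inputs, not on the labels. Finally, put
$$e=(I-\mathcal P_w)y,\qquad Q(g)=\|\mathcal P_sg\|^2+\mathbb E\big[a_s\,((I-\mathcal P_s)g)^2\big],$$
$$\mathsf m_w=\sum_{j\ge0}\mathcal S_w^j(e^2),\qquad \mathrm{Inh}=\frac1{\tilde n}\mathbb E_z\big[\mathsf m_w(z)\,Q\big(p_w(\cdot,z)\big)\big].$$
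All the series have nonnegative terms. They converge whenever the bound below is nontrivial.

**Theorem 3.4 (Main result).** Let the two models be $(\mu_w,\kappa,\eta)$- and $(\mu_s,\kappa,\eta)$-well-posed. Take $\sigma>0$ with $\sigma\ge\|e\|$, and set
$$\varepsilon^2=\tau_n(h_w)+\tau_n(h_s)+\tau_n(e/\sigma)+\eta+1/n .$$
Write $X\simeq X'$ if $\mathbb E\min\{1,(X-X')^2/\sigma^4\}\le C\varepsilon^2$, where $C$ depends only on $\kappa$. Then
$$\mathrm{PredGap}\simeq\underbrace{\|\mathcal P_s(I-\mathcal P_w)y\|^2}_{\text{replicated error}}+\underbrace{\mathbb E\big[a_s\,((I-\mathcal P_s)(I-\mathcal P_w)y)^2\big]}_{\text{overfitted error}}+\underbrace{\mathrm{Inh}}_{\text{inherited variance}},\tag{3}$$
$$\mathrm{Err}_w\simeq\|e\|^2+\mathbb E[a_we^2].\tag{4}$$
Let $e'=(I-\mathcal P_s)y$. If also $\sigma\ge\|e'\|$, and $\tau_n(e'/\sigma)$ is added to $\varepsilon^2$, then
$$\mathrm{Err}_{\rm w2s}\simeq\|y-\mathcal P_s\mathcal P_wy\|^2+\mathbb E\big[a_s\,((I-\mathcal P_s)\mathcal P_wy)^2\big]+\mathrm{Inh}.\tag{5}$$
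Alternatively, all three statements hold for $\sigma\ge\|y\|$, with $\tau_n(y/\sigma)$ in place of the terms in $e$ and $e'$.

The proof is in Appendix A. By Markov's inequality, each error is at most $D\varepsilon\sigma^2$ with probability at least $1-C/D^2$, for any $0<D\le1/\varepsilon$. The bound $\tau_n(g)\le\mathbb Eg^4/n$ gives the following.

**Corollary 3.5.** Suppose in addition that $\mathbb Ef^4\le L\|f\|^4$ for every linear form $f$ in $(y,h_w)$ and every linear form $f$ in $h_s$. Then the error in (3) is $O_{\mathbb P}\big(\sqrt{L/n+\eta}\big)\,\|e\|^2$.

When $L/n+\eta\to0$, (4) gives $\|e\|^2\le(1+o_{\mathbb P}(1))\mathrm{Err}_w$. So the corollary stays informative when the errors themselves vanish.

**Propagation of errors.** The first term of (3) is the analogue of (1), with weighted projections. The second charges for the weak errors that the strong model does not learn systematically but still fits. The third is the part of the weak model's sampling fluctuation that reaches the strong model. The last two terms are absent from (1), for the following reason.

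**Theorem 3.6 (The decomposable case).** Under the hypotheses of the main theorem of Xue et al. (2025), both models are well-posed with $\kappa=14$, $\eta=o(1)$ and $\tau_n(h_w)+\tau_n(h_s)=o(1)$. Moreover, with no tail condition on the labels beyond their $\mathbb Ey^2=O(1)$,
$$\mathrm{PredGap}=\|\mathcal P_s(I-\mathcal P_w)y\|^2+o_{\mathbb P}(1).$$

The proof (Appendix B.1) does not use (1). Comparing the two results shows that our leading term agrees with the right side of (1) in that regime.

## 4. A Case Study on Non-Benign Overfitting

We consider a supervisor that is correct on easy inputs and uninformative on hard ones.

**Example 4.1.** Fix $q\in(0,1)$ and $\alpha>1$. Let $\tilde n=\hat n=n$ and $d=\lfloor\alpha n\rfloor$. Draw $y\in\{\pm1\}$, a hardness indicator $\chi\in\{0,1\}$ and $\xi\in\{\pm1\}^d$ uniformly and independently. Let $\ell=2q$ if $\chi=0$, and $\ell=2(1-q)$ if $\chi=1$. Set
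$$h_w=(1-\chi)y,\qquad h_s=\big(y,\sqrt{\ell/d}\,\xi\big),\qquad \beta_w=1/n,\qquad\beta_s=0 .$$

Since $\mathbb E\ell=1$, the second moments of $(y,h_w,h_s)$ do not depend on $q$.

**Corollary 4.2.** In Example 4.1, the W2S model interpolates the weak labels with probability tending to one. In probability, $\mathrm{Err}_w\to1/2$, and both $\mathrm{PredGap}$ and $\mathrm{Err}_{\rm w2s}$ converge to
$$q^2+\frac1{4(\alpha-1)}.$$

For $\alpha=3$, the limit is $0.135$ at $q=0.1$ and $0.935$ at $q=0.9$. The student is far better than its teacher in the first case and far worse in the second. Hence no formula based only on second moments, sample sizes and ridges can decide whether W2SG occurs. Applying (1) outside its hypotheses, with the first coordinate as the principal subspace, would give $1/4$ for every $q$ and $\alpha$.

The explanation is that $\lambda_s$ is asymptotically proportional to $\ell$. Hard inputs form half of the data but receive a share $q$ of the weight. The proof is in Appendix B.2.

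## 5. Limits of Predicting W2SG

The right side of (3) is a quadratic form in $y$ whose coefficients need no labels. No deterministic prediction has a smaller order of error in general, even with full knowledge of $\mathcal D$.

**Theorem 5.1.** There is an absolute $c>0$ with the following property. For every $n\ge2$ and $\pi\in[1/n,1/2]$, there is a task with $\kappa=2$, $\eta=0$, $\sigma=\|e\|=1$ and $\varepsilon^2\asymp1/(n\pi)$ such that
$$\inf_{\vartheta\in\mathbb R}\mathbb P\big(|\mathrm{PredGap}-\vartheta|\ge c\varepsilon\big)\ge c .$$

The proof is in Appendix B.3. Taking $\pi=1/2$ shows that the rate in Corollary 3.5 is optimal. Taking $\pi=1/n$ shows that, without a Lindeberg condition, a deterministic equivalent need not exist.

## 6. Conclusion

An input-dependent ridge determines W2SG for well-posed representations, at the optimal rate and without decomposability or concentration of quadratic forms. Our constants depend on $\kappa$, so the interpolation threshold itself is not covered. The operators in (3) are population objects, and we have not addressed their estimation from an unlabeled sample.

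## Appendix A. Main Analysis

Sections A.1–A.5 treat a single well-posed model $(h,N,\beta)$. Section A.6 combines the two stages.

### A.1 Notations and additional notes

**Constants.** Let $\varepsilon^2\ge\tau_N(h)+\eta+1/N$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and on the constants in hypotheses written with $\lesssim$. Matrix errors are in operator norm. We assume that $\varepsilon$ is below a small constant of the same kind. In particular $N\ge4\kappa$, so any set of at most $N$ indices splits into $O(1)$ blocks of size at most $k-1$.

**Whitening.** Put
$$r=(\Sigma+\mu I)^{-1/2}h,\qquad\Lambda=\mu(\Sigma+\mu I)^{-1},\qquad\Gamma=\mathbb E[rr^\top]=I-\Lambda,\qquad b=\beta/\mu\in[0,1].$$
For $X\succeq0$, define
$$s_X=\max\{1,b+r^\top Xr/N\},\qquad F(X)=\big(\Lambda+\mathbb E[rr^\top/s_X]\big)^{-1}.$$
With $\bar G=\Lambda^{-1/2}\Phi\Lambda^{-1/2}$, equation (2) becomes $\bar G=F(\bar G)$. Writing $\bar s=s_{\bar G}=\lambda/\mu$, we have
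$$p(\cdot,z)=r(\cdot)^\top v_z,\qquad v_z=\bar Gr(z)/\bar s(z).$$

**Tame functions.** Call $g$ *tame* if $\|g\|\lesssim1$ and $\tau_N(g)\lesssim\varepsilon^2$. The function $\psi(x)=x^2\min(1,x^2/N)$ satisfies
$$\psi(x+x')\le16\big(\psi(x)+\psi(x')\big),\qquad x^2\min(1,x'^2/N)\le\psi(x)+\psi(x').\tag{6}$$
Sums and bounded multiples of tame functions are therefore tame. So is $r^\top v$ for $|v|\lesssim1$.

### A.2 Lemmas

**Lemma A.1.** The map $F$ has a unique fixed point $\bar G$, and $\bar G\succeq I$.

*Proof.* We use the monotonicity argument of Yates (1995). The map $F$ is continuous and order preserving, and $I\preceq F(X)\preceq\Lambda^{-1}$. Its iterates from $\Lambda^{-1}$ thus decrease to a fixed point.

For $c>1$ we have $s_{cX}\le cs_X$, and $\Lambda\succ0$ then gives $F(cX)\prec cF(X)$. Let $X,X'$ be fixed points, and let $c$ be least with $X'\preceq cX$. If $c>1$, then $X'\preceq F(cX)\prec cX$, a contradiction. Hence $X'\preceq X$, and symmetry gives equality. ∎

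**Lemma A.2.** Let $g$ be tame and $m\le2N$. For some $C_0\lesssim1$,
$$\mathbb P\Big(\frac1N\sum_{i\le m}g(z_i)^2>C_0\Big)\lesssim\varepsilon^2 .$$
If $\mathcal B$ is a permutation-invariant event of $z_1,\dots,z_N$ with $\mathbb P(\mathcal B)\lesssim\varepsilon^2$, then $\mathbb E[g(z_N)^21_{\mathcal B}]\lesssim\varepsilon^2$.

*Proof.* Write the normalized sum as $Z_1+Z_2$, where $Z_1$ collects the terms with $g^2\le N$. Then $\mathbb EZ_1\lesssim1$, $\operatorname{Var}Z_1\le2\tau_N(g)$ and $\mathbb EZ_2\le2\tau_N(g)$. Chebyshev's and Markov's inequalities give the first claim. For $m=N$, exchangeability gives
$$\mathbb E[g(z_N)^21_{\mathcal B}]=\mathbb E[(Z_1+Z_2)1_{\mathcal B}]\le\mathbb EZ_1\,\mathbb P(\mathcal B)+\sqrt{\operatorname{Var}Z_1\,\mathbb P(\mathcal B)}+\mathbb EZ_2\lesssim\varepsilon^2 .\qquad∎$$

Fix a tame function $e$, and let $\mathcal G=\{ce+r^\top v:|c|,|v|\lesssim1\}$. For a sample $S$, let $R$ have columns $r_i$, and put
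$$\Gamma_S=RR^\top/N,\qquad K_S=R^\top\Lambda^{-1}R/N+bI .$$
The normalization is $N$ whatever the size of $S$. Call $S$ *good* if

- **(G1)** $K_S\succeq I$ and $\frac1N\sum_{i\in S}e(z_i)^2\le C_0$;
- **(G2)** $\Lambda+\Gamma_S\succeq I/\kappa$.

Property (G1) passes to subsamples, and (G2) passes to supersamples. By Definition 3.1 and Lemma A.2, an i.i.d. sample of size between $N-k$ and $N+k$ is good with probability $1-O(\varepsilon^2)$.

For good $S$, let $t_i$ be the columns of $\Lambda^{-1}RK_S^{-1}$, and define
$$G_S=\Lambda^{-1}-\frac1N\Lambda^{-1}RK_S^{-1}R^\top\Lambda^{-1},\qquad w_S(g)=\frac1N\sum_{i\in S}t_ig(z_i).$$
When $|S|=N$, the fitted function is $\mathsf Rg=r^\top w_S(g)$. For $S$ not good, set $G_S=0$ and $w_S=0$.

**Lemma A.3.** For good $S$,
$$0\preceq G_S\preceq\kappa I,\qquad \frac1N\sum_it_it_i^\top\preceq2\kappa I,\qquad w_S(r^\top v)=v-G_S\Lambda v.\tag{7}$$
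Suppose $S$ and $S^+=S\cup\{z\}$ are both good. Let $r=r(z)$ and $s=b+r^\top G_Sr/N$, and let $t$ be the column belonging to $z$ in $S^+$. Then $s\ge1$, $t=G_Sr/s$, $|t|^2\le2\kappa N$, and
$$G_{S^+}=G_S-\frac{t\,r^\top G_S}N,\qquad w_{S^+}(g)=w_S(g)+\frac tN\big(g(z)-r^\top w_S(g)\big).\tag{8}$$

*Proof.* Let $W=\Lambda^{-1/2}\Gamma_S\Lambda^{-1/2}$. By (G1), its nonzero eigenvalues $x$ satisfy $x+b\ge1$. After conjugation by $\Lambda^{1/2}$, the matrices $G_S$ and $\frac1N\sum t_it_i^\top$ are functions of $W$. Their values are $b/(x+b)$ and $x/(x+b)^2$ at $x>0$, and $1$ and $0$ at $x=0$. These are at most $1/(1+x)$ and $2/(1+x)$, respectively. The two bounds follow from
$$\Lambda^{-1/2}(I+W)^{-1}\Lambda^{-1/2}=(\Lambda+\Gamma_S)^{-1}\preceq\kappa I .$$
The identity in (7) is immediate from the definitions.

The number $s$ is a Schur complement of $K_{S^+}\succeq I$, so $s\ge1$. For $b>0$ we have $G_S=(\Lambda+\Gamma_S/b)^{-1}$ and $t_i=G_Sr_i/b$, and the Sherman–Morrison formula gives the remaining identities. They extend to $b=0$ by continuity, since $K_S$ and $K_{S^+}$ are invertible. ∎

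A *state with label $g\in\mathcal G$* is a vector $\theta_S=G_Sv+w_S(g)$, where $v$ is deterministic and $|v|\lesssim1$. By (7) and (G1), $|\theta_S|\lesssim1$. By (8), when $S$ and $S^+$ are good,
$$\theta_{S^+}=\theta_S+\frac tN\big(g(z)-r^\top\theta_S\big).\tag{9}$$
From now on, $u$ is a deterministic vector and $B$ a deterministic symmetric matrix, with $|u|,\|B\|_{\rm op}\lesssim1$.

**Lemma A.4 (Concentration).** Let $\theta$ be a state and $f(S)=u^\top\theta_S+\theta_S^\top B\theta_S$. For i.i.d. samples $S_m$ of size $m\in\{N-1,N\}$,
$$\operatorname{Var}f(S_m)\lesssim\varepsilon^2,\qquad|\mathbb Ef(S_N)-\mathbb Ef(S_{N-1})|\lesssim\varepsilon .$$

*Proof.* *Adding one point.* Suppose $S$ and $S^+$ are good. Put $X=g(z)-r^\top\theta_S$ and $Y=r^\top G_S(u+2B\theta_S)$. By (9),
$$f(S^+)-f(S)=\frac XN(u+2B\theta_S)^\top t+\frac{X^2}{N^2}t^\top Bt .$$
Lemma A.3 gives $|(u+2B\theta_S)^\top t|\lesssim\min(|Y|,\sqrt N)$. Since both states are bounded, it also gives $|Xt/N|^2\lesssim\min(1,X^2/N)$. By (6), the squared increment is $\lesssim(\psi(X)+\psi(Y))/N$. Given $S$, both $X$ and $Y$ are tame functions of $z$. Therefore
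$$\mathbb E\big[1\{S,S^+\text{ good}\}(f(S^+)-f(S))^2\big]\lesssim\varepsilon^2/N.\tag{10}$$
As $f$ is bounded, the second claim follows.

*Replacing one block.* A direct use of the Efron–Stein inequality would pay for the bad event $N$ times. We avoid this by resampling blocks. Let $T$ be the part of $S_m$ outside a block $J$ of size at most $k-1$. Draw two independent points $z_i^+,z_i^-$ for each $i\in J$.

Let $\mathcal H$ be the event that $T$ satisfies (G2) and that $T$ together with all the points $z_i^\pm$ satisfies (G1). These two samples have sizes between $N-k$ and $N+k$, so $\mathbb P(\mathcal H^c)\lesssim\varepsilon^2$.

For independent uniform signs $\omega$, let $S^\omega=T\cup\{z_i^{\omega_i}:i\in J\}$. On $\mathcal H$, every $S^\omega$ and every $S^\omega\setminus\{z_i^{\omega_i}\}$ is good. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for a function $Z$ of independent variables, whenever $Z_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). Applying it to the signs alone gives
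$$\mathbb E_\omega\big(f(S^\omega)-f(S^{-\omega})\big)^2\le4\operatorname{Var}_\omega f(S^\omega)\le4\sum_{i\in J}\mathbb E_\omega\big(f(S^\omega)-f(S^\omega\setminus\{z_i^{\omega_i}\})\big)^2 .$$
Multiply by $1_{\mathcal H}$, take expectations, and use (10). The result is $O(\varepsilon^2)$. The event $\mathcal H^c$ also contributes $O(\varepsilon^2)$, because $f$ is bounded.

Thus resampling one block changes $f$ by $O(\varepsilon)$ in $L^2$. Resampling $O(1)$ blocks in turn produces an independent copy of $S_m$, which proves the variance bound. ∎

### A.3 A leave-one-out identity

Let $S$ be an i.i.d. sample of size $N-1$, let $z$ be independent of it, and let $S^+=S\cup\{z\}$. Let $\mathcal E$ be the event that $S^+$ and all its subsamples of size $N-1$ are good. This event is permutation invariant. It holds if $S^+$ satisfies (G1) and the complement of each of $O(1)$ blocks satisfies (G2). Hence $\mathbb P(\mathcal E^c)\lesssim\varepsilon^2$. Define
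$$G_0=\mathbb EG_S,\qquad s_0=s_{G_0},\qquad H_B=\mathbb E[G_SBG_S],\qquad\varphi_B(z)=\frac{r^\top H_Br}{Ns_0^2}.$$

The next lemma replaces the Hanson–Wright inequality. It holds the point $z$ fixed and uses only the randomness of the other points.

**Lemma A.5.** We have $|r|^2/N\lesssim s_0$ and $|\varphi_B|\lesssim1$. There is $\Delta(S,z)\ge0$ with $\mathbb E[\Delta^2\mid z]\lesssim\varepsilon^2$ such that, on $\mathcal E$,
$$|1/s-1/s_0|+|t^\top Bt/N-\varphi_B(z)|\lesssim\Delta .$$

*Proof.* For a unit vector $v$, (7) gives on $\mathcal E$
$$1=v^\top G_{S^+}\Lambda v+\frac1N\sum_{i\in S^+}(v^\top t_i)(r_i^\top v).$$
Since $0\preceq G_{S^+}\preceq G_S\preceq\kappa I$, the first term is at most $(\kappa v^\top G_Sv)^{1/2}$. By exchangeability and $s\ge1$, the expectation of the second term over $\mathcal E$ is at most
$$\mathbb E\big[|r^\top G_Sv|\,|r^\top v|\big]\le(\kappa v^\top G_0v)^{1/2}.$$
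As $\mathbb P(\mathcal E)\ge1/2$, we get $G_0\succeq I/(16\kappa)$. This gives the first two claims.

Let $\hat r$ be a unit vector with $r=|r|\hat r$, and put
$$\Delta=|\hat r^\top(G_S-G_0)\hat r|+|\hat r^\top(G_SBG_S-H_B)\hat r| .$$
For fixed $z$, Lemma A.4 applied to the state $G_S\hat r$ gives $\mathbb E[\Delta^2\mid z]\lesssim\varepsilon^2$. On $\mathcal E$ we have $s=s_{G_S}$, so
$$|s-s_0|\lesssim s_0\Delta,\qquad|r^\top(G_SBG_S-H_B)r|/N\lesssim s_0\Delta .$$
If $\Delta$ is below a small constant, then $s_0/2\le s\le2s_0$, and the claim follows from $t=G_Sr/s$. Otherwise it holds because its left side is $O(1)$. ∎

**Lemma A.6.** For $g\in\mathcal G$, put $w^\circ_S(g)=w_S(g)-G_S\,\mathbb E[rg/s_0]$. For every state $\theta$ with label $g'$,
$$\mathbb E\big[(u+B\theta_S)^\top w^\circ_S(g)\big]=\mathbb E\big[\varphi_B\,g\,(g'-r^\top\mathbb E\theta_S)\big]+O(\varepsilon).\tag{11}$$

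*Proof.* Lemma A.4 and polarization, followed by exchangeability, give
$$\begin{aligned}\mathbb E[(u+B\theta_S)^\top w_S(g)]&=\mathbb E[1_{\mathcal E}(u+B\theta_{S^+})^\top w_{S^+}(g)]+O(\varepsilon)\\&=\mathbb E[1_{\mathcal E}\,g(z)(u+B\theta_{S^+})^\top t]+O(\varepsilon).\end{aligned}$$
Put $X=g'(z)-r^\top\theta_S$ and $Y=r^\top G_S(u+B\theta_S)$. Both have bounded second moments. On $\mathcal E$, (9) gives
$$(u+B\theta_{S^+})^\top t=Y/s+X\,t^\top Bt/N .$$
Replace the right side by $Y/s_0+X\varphi_B$. By Cauchy–Schwarz and Lemma A.5, the cost is $\lesssim(\mathbb E[g^2\Delta^2])^{1/2}\lesssim\varepsilon$. Next remove $1_{\mathcal E}$. By Lemma A.2, the cost is $\lesssim(\mathbb E[g^21_{\mathcal E^c}])^{1/2}\lesssim\varepsilon$. Finally, since $S$ and $z$ are independent,
$$\mathbb E[gY/s_0]=\mathbb E[(u+B\theta_S)^\top G_S]\,\mathbb E[rg/s_0],\qquad\mathbb E[gX\varphi_B]=\mathbb E[\varphi_Bg(g'-r^\top\mathbb E\theta_S)].\qquad∎$$

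### A.4 Stability of the fixed point

For symmetric $X$, define
$$\bar\varphi[X]=\frac{r^\top Xr}{N\bar s^2},\qquad\mathcal T[X]=\bar G\,\mathbb E\big[\bar\varphi[X]\,rr^\top\big]\bar G .$$
The linear map $\mathcal T$ preserves the semidefinite order. Since $\bar G\succeq I$, we have $|\bar\varphi[X]|\le\|X\|_{\rm op}$.

**Lemma A.7.** We have $\bar G=G_0+O(\varepsilon)$, and $\bar s/s_0=1+O(\varepsilon)$ uniformly in $z$. Moreover,
$$\sum_{j\ge0}\mathcal T^j[I]\preceq2\kappa^2I,\qquad H_B=\sum_{j\ge0}\mathcal T^j[\bar GB\bar G]+O(\varepsilon).$$

*Proof.* Put $A_0=\Lambda+\mathbb E[rr^\top/s_0]\preceq I$ and $M_B=\mathbb E[\varphi_Brr^\top]$. For good $S$, (7) gives $w_S^\circ(r^\top v)=v-G_SA_0v$.

Use (11) with $g=r^\top v$ and $B=0$, for all unit $u,v$. This gives $G_0A_0=I+O(\varepsilon)$. Hence $A_0^{-1}=G_0+O(\varepsilon)$ and $G_0\succeq(1-O(\varepsilon))I$.

Use it again with $u=0$ and $\theta_S=G_Sv'$, for all unit $v,v'$. This gives $G_0B-H_BA_0=-G_0M_B+O(\varepsilon)$, and so
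$$H_B=G_0(B+M_B)G_0+O(\varepsilon).\tag{12}$$
In particular, $H=H_I$ and $M=M_I$ satisfy
$$0\preceq H\preceq\kappa^2I,\qquad H-G_0MG_0\succeq\tfrac34I.\tag{13}$$

We now trap the fixed point between $X_\pm=G_0\pm\vartheta H$, for a small $\vartheta>0$. Since $r^\top Hr/N=\varphi_Is_0^2\lesssim s_0$,
$$1/s_{X_+}\ge1/s_0-\vartheta\varphi_I,\qquad1/s_{X_-}\le1/s_0+\vartheta\varphi_I+O(\vartheta^2).$$
Expanding the inverse around $A_0$ gives
$$F(X_+)\preceq G_0+\vartheta G_0MG_0+O(\varepsilon+\vartheta^2)I,\qquad F(X_-)\succeq G_0-\vartheta G_0MG_0-O(\varepsilon+\vartheta^2)I .$$
Take $\vartheta$ to be a large constant multiple of $\varepsilon$. By (13), $F(X_+)\preceq X_+$ and $F(X_-)\succeq X_-$. The iterates of $F$ from $X_+$ therefore decrease to a fixed point between $X_-$ and $X_+$. By Lemma A.1 this point is $\bar G$. The claim about $\bar s$ follows from $|r|^2/N\lesssim s_0$.

Equations (12) and (13) now give
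$$H_B=\bar GB\bar G+\mathcal T[H_B]+O(\varepsilon),\qquad H-\mathcal T[H]\succeq I/2 .$$
Apply $\mathcal T^j$ to the second relation and sum over $j$. The sum telescopes and yields $\sum_j\mathcal T^j[I]\preceq2H$. Thus $\sum_j\mathcal T^j$ inverts $\mathrm{id}-\mathcal T$ and has norm at most $2\kappa^2$ on symmetric matrices. Applying it to the first relation completes the proof. ∎

### A.5 The error of a single model

Here $X\simeq X'$ means $\mathbb E\min\{1,(X-X')^2\}\lesssim\varepsilon^2$. This relation is transitive, up to constants.

**Lemma A.8.**

(i) For every $g\in L^2$, $\mathcal Pg=r^\top v$ with $|v|\lesssim\|g\|$. Also $0\le a\lesssim1$.

(ii) Suppose $e=(I-\mathcal P)g$ is tame, and put $\mathsf m=\sum_{j\ge0}\mathcal S^j(e^2)$. Then $\mathsf Rg=\mathcal Pg+r^\top\delta$, where $|\delta|\lesssim1$ with probability $1-O(\varepsilon^2)$. For $B\succeq0$,
$$u^\top\delta+\delta^\top B\delta\simeq\frac1N\mathbb E_z\big[\mathsf m(z)\,v_z^\top Bv_z\big].\tag{14}$$
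For $B=\Gamma$, the right side equals $\mathbb E[ae^2]$.

*Proof.* The definitions give $\bar\varphi[\mathcal T[X]]=\mathcal S^*\bar\varphi[X]$ and $\bar\varphi[\bar GB\bar G](z)=v_z^\top Bv_z/N$. For $B=\Gamma$, the latter function is $\mathcal S^*1$. Hence $a=\bar\varphi\big[\sum_j\mathcal T^j[\bar G\Gamma\bar G]\big]$, which is bounded by Lemma A.7. Also $\mathcal Pg=r^\top\bar w$ with $\bar w=\bar G\,\mathbb E[rg/\bar s]$. This proves (i). For this part we may take $e=0$ in the definition of good samples.

For (ii), define good samples using the given $e$. The fixed-point equation gives $\Lambda\bar w=\mathbb E[re/\bar s]$. By (7), on a good sample $\delta=w_S(g)-\bar w$ equals
$$\delta_S=w_S(e)-G_S\,\mathbb E[re/\bar s].$$
This is a state with label $e$, and $\delta_S=w^\circ_S(e)+O(\varepsilon)$ by Lemma A.7.

Equation (11) with $B=0$ gives $|\mathbb E\delta_S|\lesssim\varepsilon$. Equation (11) with $u=0$ and $\theta=\delta$ then gives $\mathbb E[\delta_S^\top B\delta_S]=\mathbb E[\varphi_Be^2]+O(\varepsilon)$. By Lemma A.4,
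$$u^\top\delta+\delta^\top B\delta\simeq\mathbb E[\varphi_Be^2].\tag{15}$$
Finally, Lemma A.7 gives $\varphi_B=\sum_{j\ge0}(\mathcal S^*)^j\bar\varphi[\bar GB\bar G]+O(\varepsilon)$ uniformly in $z$. Moving the operators onto $e^2$ by Tonelli's theorem proves (14). ∎

### A.6 Proof of Theorem 3.4

Rescale $y$ so that $\sigma=1$. We may assume that $\varepsilon$ is small, since otherwise the claims hold for $C$ large enough.

We check tameness at scale $n$. This implies tameness at both sample sizes, because $\tau_N\le\tau_n$ for $N\ge n$. By Lemma A.8(i), $\mathcal P_w$ and $\mathcal P_s$ map functions of bounded norm to tame functions. Thus $e$ is tame under either form of the hypothesis, and so is $e'$ when it is needed.

**The weak model.** Lemma A.8 gives $f_w=\mathcal P_wy+\zeta$ with $\zeta=r_w^\top\delta$. Then
$$\mathrm{Err}_w=\|e\|^2-2\mathbb E[er_w]^\top\delta+\delta^\top\Gamma_w\delta,$$
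and (14) proves (4).

**Propagation to the strong model.** Both remaining quantities have the form $\|\mathsf R_s(g+\zeta)-f\|^2$. For $\mathrm{PredGap}$, take $(f,g)=(0,-e)$. For $\mathrm{Err}_{\rm w2s}$, take $(f,g)=(y,\mathcal P_wy)$, and note that
$$(I-\mathcal P_s)g=e'-(I-\mathcal P_s)e,\qquad f-\mathcal P_sg=e'+\mathcal P_se .$$
In both cases $(I-\mathcal P_s)g$ is tame and $\|f-\mathcal P_sg\|\lesssim1$.

Condition on a sample $\tilde{\mathcal D}$ with $|\delta|\lesssim1$. This excludes an event of probability $O(\varepsilon^2)$. Now $g+\zeta$ is a fixed labeling with a tame residual, so $\mathsf R_s(g+\zeta)=\mathcal P_s(g+\zeta)+r_s^\top\delta'$. Expand the square, and apply (14) to $\delta'$ with
$$B=\Gamma_s,\qquad u=2\,\mathbb E\big[(\mathcal P_s(g+\zeta)-f)\,r_s\big].$$
We obtain
$$\|\mathsf R_s(g+\zeta)-f\|^2\simeq\Psi(\delta):=\|\mathcal P_s(g+\zeta)-f\|^2+\mathbb E\big[a_s((I-\mathcal P_s)(g+\zeta))^2\big].$$

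The function $\Psi$ is a deterministic quadratic polynomial, $\Psi(\delta)=\Psi(0)+u^\top\delta+\delta^\top B\delta$, where now $v^\top Bv=Q(r_w^\top v)$. Its coefficients $u$ and $B$ are bounded by Lemma A.8(i). Applying (14) to the weak model gives $\Psi(\delta)\simeq\Psi(0)+\mathrm{Inh}$. This is (3) in the first case and (5) in the second. ∎

## Appendix B. Additional Analysis

### B.1 Proof of Theorem 3.6

We recall the part of the hypotheses of Xue et al. (2025) that we need. Each representation splits as $h=h'+h''$ along a span $\mathcal V$ of eigenvectors of $\Sigma$ and its orthogonal complement. Let $\rho$ be the least eigenvalue on $\mathcal V$. There are bounded parameters $\delta_*,\hat\gamma,\tilde\gamma\ge0$, and $\gamma=\min(\hat\gamma,\tilde\gamma)$. One has
$$\|\Sigma\|_{\rm op}=O(1),\qquad\mathbb Ey^2=O(1),\qquad\delta_*\le\beta=O(1),\qquad\|\mathbb E[h''h''^\top]\|_{\rm op}=o(\gamma+\delta_*).$$
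On each split, with probability $1-o(1)$:

- the empirical covariance of $h'$ is within $o(\gamma^2+\delta_*^2+\rho^2)$ of its mean;
- the kernel of $h''$, divided by the size of the split, is within $o(\gamma^2+\delta_*^2)$ of $\hat\gamma I$ or $\tilde\gamma I$, respectively.

Fix one model. Let $N$ and $\gamma_N\in\{\hat\gamma,\tilde\gamma\}$ belong to its training split. Let $\nu=\beta+\gamma_N$ be the effective ridge in (1), which we take to be positive so that the inverses there are defined. Choose $\mu=\max(\beta,\nu/2)$ and whiten, writing $r=r'+r''$ and $\Gamma=\Gamma'+\Gamma''$. Then $\|\Gamma''\|_{\rm op}=o(1)$. Limits of random quantities below are in probability.

**Tails.** For either split size $N'$, we have $\frac1{N'}\sum_{i\le N'}(r_i'r_i'^\top-\Gamma')=o(1)$. Partial sums $Z_j$ of i.i.d. vectors in a normed space satisfy
$$\mathbb P\big(\max_{j\le m}\|Z_j\|>x\big)\le C\,\mathbb P(\|Z_m\|>x/C)$$
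for an absolute constant $C$ (Montgomery-Smith, 1993). So all the partial sums above are uniformly $o(1)$. Taking differences, $\max_i|r'_i|^2\le\omega N'$ with probability $1-o(1)$, for some deterministic $\omega\to0$.

Let $X=r'^\top v$ with $|v|=1$. The sample mean of $X^21\{X^2\le\omega N'\}$ has variance at most $\omega$. With high probability it equals the sample mean of $X^2$, which is $\mathbb EX^2+o(1)$. Hence $\mathbb E[X^21\{X^2>\omega N'\}]=o(1)$, uniformly in $v$. Together with $\Gamma''=o(1)$ and (6), this gives $\tau_{N'}(h)=o(1)$.

**Kernel floor.** Split $N+k$ points into three blocks of size at most $N/2$. Any two blocks have the law of part of a sample of size $N$. So every block of $\frac1N[h_i''^\top h_j'']-\gamma_NI$ has norm $o(\nu)$. The matrix in Definition 3.1(a) is therefore at least $(1-o(1))\nu I$. It is also at least $\beta I$.

**Coverage.** Let $S$ have $N-k\ge N/2$ points, and define $\Gamma_S',\Gamma_S''$ from $r',r''$. Then $\Gamma'\preceq2\Gamma_S'+o(1)I$ and $\|\Gamma''_S\|_{\rm op}\le3$. For a unit vector $v=v'+v''$, we have $|v''|^2\le v^\top\Lambda v+o(1)$. Since $(r'^\top v)^2\le2(r^\top v)^2+2(r''^\top v)^2$,
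$$1=v^\top(\Lambda+\Gamma')v+o(1)\le v^\top\Lambda v+4v^\top\Gamma_Sv+12|v''|^2+o(1)\le13\,v^\top(\Lambda+\Gamma_S)v+o(1).$$
This proves well-posedness with $\kappa=14$.

**Each label has vanishing influence.** Let $S$ be the training sample. Let $K,K'$ be the kernels of $h,h'$ divided by $N$, and let $P=K'(K'+\nu I)^{-1}$. Since $K+\beta I=K'+\nu I+o(\nu)$, we have $K'(K+\beta I)^{-1}=P+o(1)$. Also $\Gamma=\Gamma_S'+o(1)$ and $|t_i|^2\le2\kappa N$. With $\mathbf e_i$ the $i$th coordinate vector, uniformly in $i$,
$$\frac{t_i^\top\Gamma t_i}N=|K'(K+\beta I)^{-1}\mathbf e_i|^2+o(1)\le P_{ii}+o(1)\le\frac{r_i'^\top(\Gamma_S'+\Lambda)^{-1}r_i'}N+o(1)=o(1).$$
Enlarge $\omega\to0$ so that $\omega\ge\tau_N(h)+\eta+1/N$, and so that $\max_it_i^\top\Gamma t_i/N\le\omega$ with probability at least $1-\omega$.

**The fluctuations vanish.** We claim that $\|\mathsf Rg-\mathcal Pg\|\to0$ in probability, uniformly over deterministic $g$ with $\|g\|=O(1)$. Let $A=\{g^2>\omega^{1/3}N\}$, $g_2=g1_A$ and $g_1=g-g_2$.

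The function $e_1=(I-\mathcal P)g_1$ is tame with $\varepsilon^2=\omega^{1/3}$. By (15), Lemmas A.2 and A.5, and exchangeability,
$$\|\mathsf Rg_1-\mathcal Pg_1\|^2\simeq\mathbb E\Big[1_{\mathcal E}\frac1N\sum_ie_1(z_i)^2\,\frac{t_i^\top\Gamma t_i}N\Big]\lesssim\omega .$$

Since $N\mathbb P(A)\lesssim\omega^{-1/3}$, Cauchy–Schwarz gives
$$\|\mathsf Rg_2\|^2\le\Big(\sum_{i:z_i\in A}\frac{t_i^\top\Gamma t_i}N\Big)\Big(\frac1N\sum_ig(z_i)^2\Big)=O_{\mathbb P}(\omega^{2/3}).$$
Splitting at $(r^\top v)^2=\omega^{2/3}N$ gives
$$\|\mathcal Pg_2\|^2\lesssim\sup_{|v|=1}\mathbb E[(r^\top v)^21_A]\le\omega^{2/3}N\mathbb P(A)+\omega^{-2/3}\tau_N(h)\lesssim\omega^{1/3}.$$
This proves the claim.

Apply it to the weak model with $g=y$. Then condition on $\tilde{\mathcal D}$ and apply it to the strong model with $g=y-f_w$. Since $\mathcal P_s$ is bounded, $\|\mathsf R_s(y-f_w)-\mathcal P_s(I-\mathcal P_w)y\|\to0$, which proves the theorem. ∎

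### B.2 Proof of Corollary 4.2

**The hypotheses.** The weak model is well-posed with $\mu_w=1/n$, $\kappa=4$ and $\eta=o(1)$, by the law of large numbers.

For the strong model, choose $\kappa$ with $1+1/\kappa<\alpha$. If $\Xi$ is a $d\times m$ matrix of independent uniform signs and $m/d\to\vartheta\in(0,1)$, the extreme eigenvalues of $\Xi^\top\Xi/d$ converge to $(1\pm\sqrt\vartheta)^2$ (Bai and Yin, 1993). This gives interpolation. It also gives the kernel floor with $\mu_s=c/n$, for any small enough constant $c>0$.

Let $\hat\Sigma$ be the empirical matrix in Definition 3.1(b). For $v=(v_1,v_2)$, the bound on the largest eigenvalue gives
$$v_1^2/2\le2v^\top\hat\Sigma v+O(1/n)|v_2|^2 .$$
Since $v^\top\Sigma v=v_1^2+|v_2|^2/d$, coverage holds after increasing $\kappa$. The label is bounded, and linear forms in either representation have bounded kurtosis. So Theorem 3.4 applies with $\sigma=1$ and $\varepsilon\to0$.

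**The weak model.** Here $\lambda_w\le2/n$, so $\Phi_w\le4/n$. Also $p_w(z,z')=2(1-\Phi_w)h_w(x)h_w(x')$. It follows that $e=\chi y+O(1/n)$, $a_w=O(1/n)$ and $\mathrm{Inh}=O(1/n)$. Thus $\mathrm{Err}_w\to1/2$.

**The strong model.** Sign changes and permutations of $\xi$ preserve the law of $h_s$. By uniqueness, $\Phi_s=\operatorname{diag}(\Phi_1,\Phi_2I)$, and
$$\lambda_s=\max\{\mu_s,(\Phi_1+\ell\Phi_2)/n\}\le3/n .$$
Equation (2) gives $\Phi_1\le3/n$ and $1/\Phi_2\le1+n/(d\Phi_2)$, so $\Phi_2\ge1-n/d$. For small $c$, the floor is therefore inactive. Up to factors $1+O(1/n)$,
$$\lambda_s=\frac{\ell\Phi_2}n,\qquad\Phi_1=\frac{\Phi_2}{n\,\mathbb E[1/\ell]} .$$

For bounded $g$ not depending on $\xi$, this gives $\mathcal P_sg=y\,\mathbb E[yg/\ell]/\mathbb E[1/\ell]+o(1)$. In particular, $\mathcal P_sy\to y$ and $\mathcal P_se\to qy$.

The operator $\mathcal S_s^*$ preserves the two-dimensional space of functions of $\chi$. On that space,
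$$\mathcal S_s^*g=\frac{\Phi_1^2\,\mathbb Eg+\Phi_2^2\,\ell\,\mathbb E[\ell g]/d}{n\lambda_s^2}\longrightarrow\frac{\mathbb E[\ell g]}{\alpha\ell}.$$
The limiting operator has spectral radius $1/\alpha<1$, so $a_s\to1/((\alpha-1)\ell)$. The right sides of (3) and (5) both converge to
$$q^2+\frac{\mathbb E[(\chi-q)^2/\ell]}{\alpha-1}=q^2+\frac1{4(\alpha-1)}.\qquad∎$$

### B.3 Proof of Theorem 5.1

Take $\tilde n=\hat n=n$, $h_w=0$, and $\beta=\mu=1$ for both models. Let $h_s=y$ equal $\pi^{-1/2}$ with probability $\pi$, and $0$ otherwise. Then $e=y$ and $\tau_n(h_s)\le\tau_n(y)=1/(n\pi)$. Example 3.2 gives $\kappa=2$ and $\eta=0$. Moreover,
$$\mathrm{PredGap}=\Big(\frac Z{1+Z}\Big)^2,\qquad Z=\frac{\mathrm{Bin}(n,\pi)}{n\pi}.$$
It suffices to find two events of probability bounded below, on which the values of $\mathrm{PredGap}$ are separated by a constant multiple of $(n\pi)^{-1/2}$.

Let $\varsigma=\sqrt{(1-\pi)/(n\pi)}\le1$. If $n\pi$ exceeds a large absolute constant $C_1$, use the events $Z\in[1,1+\varsigma]$ and $Z\in[1+2\varsigma,1+3\varsigma]$. Their probabilities are bounded below by the Berry–Esseen theorem, and the derivative of $(x/(1+x))^2$ is bounded below on $[1,4]$.

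If $1\le n\pi\le C_1$, use the events that the binomial equals $0$ and that it equals $1$. Each has probability at least $e^{-2C_1}$, and the two values differ by at least $(1+C_1)^{-2}$. ∎

## Appendix C. Proof of Examples in Section 3.2

In both examples $\mu=\beta$, so only coverage needs proof.

**Example 3.2.** Coverage follows from $\Sigma+\beta I\preceq\kappa\beta I$. ∎

**Example 3.3.** We use a truncation in the spirit of Koltchinskii and Mendelson (2015). Whiten with $D\beta$ in place of $\mu$, so that $\mathbb E|r|^2\le N/(2048L)$. Let $m=\lceil N/2\rceil\le N-k$ and $\phi(x)=\min(x^2,L)$. Since $x^2-\phi(x)\le x^4/(4L)$, every unit vector $v$ satisfies $\mathbb E\phi(r^\top v)\ge v^\top\Gamma v-1/4$. Put
$$Z=\sup_{|v|=1}\Big(\mathbb E\phi(r^\top v)-\frac1m\sum_{i\le m}\phi(r_i^\top v)\Big).$$
The function $\phi$ is $2\sqrt L$-Lipschitz, so symmetrization and contraction give $\mathbb EZ\le4\sqrt{L\,\mathbb E|r|^2/m}\le1/8$. Changing one point changes $Z$ by at most $L/m$. By the bounded differences inequality, $Z\le1/4$ with probability at least $1-e^{-N/(64L^2)}$.

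On that event $\Lambda+\frac1m\sum_{i\le m}r_ir_i^\top\succeq I/2$. Undoing the whitening and using $m\ge N/2$,
$$\Sigma+\beta I\preceq\Sigma+D\beta I\preceq4D\Big(\frac1N\sum_{i\le m}h_ih_i^\top+\beta I\Big).\qquad∎$$
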